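# The Generalized β-model with Arbitrary Parameters: Cramér-Rao Bounds, Their Attainment, and Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive Cramér-Rao bounds (CRBs) for the generalized β-model, in which every node has $K$ regression coefficients on graph-level covariates. The existing closed-form bounds require all nodes to share their coefficients, whereas ours hold at every parameter value. We then prove finite-sample results on attainment. Let $d$ be the smallest expected degree, summed over the observed graphs. Up to logarithmic factors, and under conditions that permit sparsity and unbounded degree heterogeneity, maximum likelihood is uniformly consistent when $d\gg K^{3/2}$ and attains the CRB at nodes of typical degree when $d\gg K^2$. Both exponents are shown to be sharp. A bias-adjusted estimator attains the CRB already when $d\gg K^{3/2}$. Wilks' theorem for node-level hypotheses follows.

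## I. Introduction

Many networks are recorded repeatedly under changing circumstances. Contacts in a hospital ward follow the time of day, and connections in the brain differ with the task and the subject. To describe how each node responds to such circumstances, Wahlström, Skog, La Rosa, Händel, and Nehorai [1] introduced the generalized β-model. They computed its Fisher information matrix (FIM) and inverted it when all nodes have the same coefficients and all pairs are measured equally often. Their simulations suggested that the maximum likelihood (ML) estimator comes close to the resulting CRB. They left its distribution as an open problem.

Our purpose is to remove the homogeneity assumption from this bound, and to determine how much data is needed to attain it. We first review what is known.

With one parameter per node, uniform consistency of the ML estimator was proved in [2]. Approximate inverses of the FIM and central limit theorems were given in [3] and [4], with errors that grow exponentially in the largest parameter magnitude. Sparse graphs were treated by regularization in [5], and sharp existence conditions in terms of the most extreme edge probability appear in [6]. The cycle-counting estimator of [7] is asymptotically normal in sparse graphs at any node whose expected degree diverges. Its uniform consistency theorem requires degrees above $n^{1/3}$ in a homogeneous graph on $n$ nodes. None of these results covers vectors of node coefficients.

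The FIM is closely related to a graph Laplacian. For scalar weights, approximations of the inverse by reciprocal degrees and a spectral gap are found in [8] and [9], and our CRB is a matrix-weighted version of that idea. Matrix-valued resistances were used for estimation in [10]. Expanding the ML estimator around one Newton step from the truth is a device also used for paired comparisons in [11]. The level-set arguments there rely on each node having a scalar parameter.

The exponents $3/2$ and $2$ are familiar from ordinary regression of growing dimension [12], [13], where bias removal is known to lower the second to the first [14]. In that theory they apply to the total number of parameters, which here is of order $nK$. The quadratic condition would then read $d\gg nK^2$, which no single graph satisfies.

In this article, we bound the CRB from both sides for arbitrary parameters, covariates, and numbers of measurements. We then show that the dimension governing attainment is $K$ rather than $nK$. The main tool is a family of norms, one for each node, in which the weighted least-squares projection has norm at most $\sqrt2$. Even for $K=1$, it gives uniform consistency of the unregularized ML estimator in heterogeneous sparse graphs as soon as $d\gg\log n$. An explicit case study shows that the dependence on $K$ cannot be improved for ML.

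## II. Estimation Framework

We write $\|z\|_D^2=z^\top Dz$, and $\mathcal S$ denotes the sigmoid function. The letter $C$ stands for absolute constants, which may change between occurrences.

### A. The Undirected and Directed Models

Consider $L$ graphs on $n\ge3$ nodes, with covariates $x_1,\dots,x_L\in\mathbb R^K$. To treat both models at once, we attach coefficients $\theta_a\in\mathbb R^K$ to *units* $a$.

- In the undirected model, the units are the nodes, $\theta_i=\beta_i$, and any two units may be linked.
- In the directed model, node $i$ gives a sender $i$ with $\theta_i=\alpha_i$ and a receiver $i'$ with $\theta_{i'}=\beta_i$. The pairs $\{i,j'\}$ with $i\ne j$ may be linked.

An *edge* $e=(\{a,b\},\ell)$ is such a pair together with a graph index. The observations are independent, with

$$Y_e\sim\mathrm{Bin}(N_e,p_e),\qquad p_e=\mathcal S(\eta_e),\qquad \eta_e=x_\ell^\top(\theta_a+\theta_b).$$

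Put $w_e=w_{ab,\ell}=N_ep_e(1-p_e)$, with $w_{ab,\ell}=0$ for pairs that cannot be linked. The FIM is given by

$$z^\top\mathcal Iz=\sum_ew_e\big(x_\ell^\top(z_a+z_b)\big)^2.\tag{1}$$

Let $\mathcal N=\{0\}$ in the undirected model. In the directed model, let $\mathcal N$ consist of the shifts that add one vector to all senders and subtract it from all receivers. Our only standing assumption is identifiability, that is, $\ker\mathcal I=\mathcal N$. A function $c^\top\theta$ is *estimable* if $c\perp\mathcal N$, and its CRB is

$$\sigma^2(c)=c^\top\mathcal I^+c=\max_z\,\{2c^\top z-z^\top\mathcal Iz\}.\tag{2}$$

The CRB of $\eta_e$ is denoted by $R_e$.

### B. Measures of Information

Let $D$ be the block diagonal part of $\mathcal I$. Its blocks are

$$D_a=\sum_\ell v_{a,\ell}\,x_\ell x_\ell^\top,\qquad v_{a,\ell}=\sum_bw_{ab,\ell}.$$

Thus $D_a^{-1}$ would be the CRB of $\theta_a$ if all other coefficients were known. Let $\lambda>0$ be the minimum of $z^\top\mathcal Iz/\|z\|_D^2$ over nonzero $z$ that are $D$-orthogonal to $\mathcal N$. With $0/0=0$, define

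$$\varepsilon_a=\max_{b,\ell}\frac{w_{ab,\ell}}{v_{b,\ell}},\qquad \gamma_a=1+\frac{n\varepsilon_a}{\lambda},\qquad h_a=\max_\ell x_\ell^\top D_a^{-1}x_\ell,\qquad H=\max_ah_a\gamma_a.\tag{3}$$

Here $\varepsilon_a$ is the largest fraction of another unit's information that comes from $a$. The number $H$ will act as a reciprocal sample size.

In the homogeneous case of [1], $\mathcal I$ is a Kronecker product. Its factor indexed by units has diagonal $n-1$ and smallest nonzero eigenvalue $n-2$. Hence $\varepsilon_a=1/(n-1)$, $\lambda=(n-2)/(n-1)$, and $\gamma_a\le4$.

### C. Implementation

The ML estimator $\hat\theta$ maximizes

$$\sum_e\big(Y_e\eta_e-N_e\log(1+e^{\eta_e})\big).\tag{4}$$

We also study an *adjusted estimator* $\tilde\theta$. Start from $\hat\theta$ and perform $1+\lceil\log_2K\rceil$ rounds. In each round, maximize (4) with $Y_e$ replaced by

$$Y_e+\big(\tfrac12-p_e\big)w_eR_e,\tag{5}$$

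where $p_e$, $w_e$, and $R_e$ are evaluated at the previous estimate. The adjustment (5) is due to Firth [15]. Every round is a concave problem, and amounts to an ML fit with modified degrees.

## III. Cramér-Rao Bounds

Our first result reduces the CRB to the inversion of $K\times K$ matrices. It is derived in Appendix A.

**Theorem 1.** *Let $c^\top\theta$ be estimable and involve only units in a set $A$, and put $\varepsilon_A=\sum_{a\in A}\varepsilon_a$. Then*

$$(1-\varepsilon_A)\,c^\top D^{-1}c\ \le\ \sigma^2(c)\ \le\ \Big(1+\varepsilon_A+\frac{\varepsilon_A}{\lambda}\Big)c^\top D^{-1}c.\tag{6}$$

*If no edge joins two units of $A$, the two factors can be replaced by $1$ and $1+\varepsilon_A/\lambda$.*

### A. The Undirected Model

Let $P_i$ be the block of $\mathcal I^{-1}$ belonging to $\beta_i$, and let $T_i=\sum_{e\not\ni i}w_ex_\ell x_\ell^\top$. Appendix A shows that, at every parameter value,

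$$D_i^{-1}+\tfrac14T_i^{-1}\ \preceq\ P_i\ \preceq\ (1+\varepsilon_i/\lambda)D_i^{-1}.\tag{7}$$

In the homogeneous case, with $N$ measurements per edge and $\mathcal I_x=\sum_\ell p_\ell(1-p_\ell)x_\ell x_\ell^\top$, the left-hand side equals

$$\frac{2n-3}{2(n-1)(n-2)}\,\frac{\mathcal I_x^{-1}}{N}.$$

This is the CRB of [1], which is therefore a case of equality in (7).

### B. The Directed Model

Under the normalization $\beta_n=0$ used in [1], we have $\alpha_i=\theta_i+\theta_{n'}$ and $\beta_i=\theta_{i'}-\theta_{n'}$. By (6) with $A=\{a,n'\}$, the CRB matrix of any unit $a\neq n'$ is

$$D_a^{-1}+D_{n'}^{-1}$$

up to a relative error of $\varepsilon_A(1+1/\lambda)$. The factor of two between the directed and undirected bounds in [1] is thus the contribution of the reference unit.

### C. Sparse and Heterogeneous Graphs

We next evaluate (3) in terms of expected degrees. Define the *share* of unit $a$ in graph $\ell$ by

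$$\tau_{a,\ell}=e^{x_\ell^\top\theta_a}\Big/\sum_be^{x_\ell^\top\theta_b}.$$

In the directed model, senders and receivers are normalized separately. Suppose that the covariates span $\mathbb R^K$ and that, for all indices,

$$N_e=N_\ell\ge1,\qquad p_e\le\bar p<1,\qquad \tau_{a,\ell}\le\tfrac14,\qquad \tau_{a,\ell}\le\rho\,\tau_{a,\ell'}.\tag{8}$$

There is no lower bound on the edge probabilities and no bound on ratios of degrees. The last condition holds with $\rho=1$ for a single graph. It holds with bounded $\rho$ whenever $x_\ell^\top\theta_a$ is the sum of an arbitrary unit effect, an arbitrary graph effect, and a bounded interaction.

Define $V_\ell$ by $N_\ell e^{\eta_e}=V_\ell\tau_{a,\ell}\tau_{b,\ell}$, and put

$$T=\sum_\ell V_\ell x_\ell x_\ell^\top,\qquad J=\frac{\sum_\ell V_\ell}{K}\max_\ell x_\ell^\top T^{-1}x_\ell .$$

The number $J\ge1$ is the ratio of the maximum of $x_\ell^\top T^{-1}x_\ell$ to its weighted average. Let $d_a=\sum_{e\ni a}N_ep_e$ be the expected total degree of $a$, with minimum $d$ and average $\bar d$. Appendix B shows that

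$$\frac{\varepsilon_a}{\lambda}\lesssim\frac{d_a}{n\bar d},\qquad \gamma_a\lesssim1+\frac{d_a}{\bar d},\qquad H\asymp\frac{JK}{d},\tag{9}$$

with constants that depend only on $\bar p$ and $\rho$. For a bounded number of units with degrees $O(\bar d)$, the relative error in (6) is therefore $O(1/n)$, whatever $K$, $L$, the covariates, and the sparsity may be.

In the undirected model, Appendix B also gives the exact order of the correction term:

$$\tfrac12T^{-1}\ \preceq\ P_i-D_i^{-1}\ \preceq\ 4\rho(1-\bar p)^{-6}\,T^{-1}.\tag{10}$$

### D. Attaining the Bounds

Fix an estimable $c\ne0$, write $\sigma=\sigma(c)$, and let $\theta^s=\theta+s\,\mathcal I^+c/\sigma$. The log-odds at $\theta^s$ have the form $\eta+sq$, which defines $q$.

The sample space is finite, so $c^\top\theta$ has no unbiased estimator. The CRB is nevertheless the right benchmark when $H$ is small. As shown in Appendix C, every estimator $\hat\psi$ satisfies, for all $M>0$,

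$$\sup_{|s|\le M}\mathbb E_{\theta^s}(\hat\psi-c^\top\theta^s)^2\ \ge\ \frac{\sigma^2}{e^{M\sqrt{8H}}+\pi^2/M^2}.\tag{11}$$

We say that an estimator *attains the CRB* if its error divided by $\sigma$ converges in distribution to $N(0,1)$. The next result, proved in Appendices C and D, does not assume (8).

**Theorem 2.** *There are absolute constants $\kappa_0,C>0$ with the following property. Let $t\ge\log(nL)$ and suppose that*

$$\kappa:=H(\sqrt K+t)\le\kappa_0 .$$

*Put $\delta=\sqrt{Ht}+H\sqrt K$. On an event $\mathcal G$ of probability at least $1-e^{-t}$, both estimators exist, are unique modulo $\mathcal N$, and satisfy*

$$\max_e|\hat\eta_e-\eta_e|\le C\delta,\qquad \max_e|\tilde\eta_e-\eta_e|\le C\sqrt{Ht}.\tag{12}$$

*Let $c$ involve only units in $A$, and put $\Gamma=\sum_{a\in A}\gamma_a$. Then, on $\mathcal G$,*

$$\frac{c^\top(\hat\theta-\theta)}{\sigma}=Z+B+\hat r,\qquad \frac{c^\top(\tilde\theta-\theta)}{\sigma}=Z+\tilde r.\tag{13}$$

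*The variable $Z$ has mean zero and variance one, and its distribution function is uniformly within $C\sqrt H$ of the standard normal one. Further,*

$$B=-\tfrac12\sum_ew_eq_e(1-2p_e)R_e,\qquad B^2\le32\,\Gamma HK,$$

$$\mathbb E[\hat r^2\mathbb 1_{\mathcal G}]\le C(H+\delta^2\Gamma HK),\qquad \mathbb E[\tilde r^2\mathbb 1_{\mathcal G}]\le C(H+\Gamma H^2Kt).\tag{14}$$

The term $B$ is the classical first-order bias [16]. What is new is the control of the remainders when the number of parameters is of order $nK$.

To interpret the theorem, let $n\to\infty$ and $t=\log(nL)$. Assume (8) with $\bar p$ and $\rho$ fixed and $J$ bounded. Let $A$ contain boundedly many units, each with $d_a=O(\bar d)$. Then (9) gives these sufficient conditions.

| Conclusion | Condition |
|---|---|
| Both estimators are uniformly consistent for the log-odds | $d\gg K^{3/2}+Kt$ |
| The ML estimator attains the CRB | $d\gg K^{2}+Kt$ |
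| The adjusted estimator attains the CRB | $d\gg K^{3/2}\sqrt t+Kt$ |

For fixed $K$, all three reduce to $d\gg\log(nL)$. Since $d$ is summed over the graphs, most nodes may be isolated in any one of them.

## IV. Hypothesis Testing

Consider $\mathcal H_0:c_1^\top\theta=\dots=c_m^\top\theta=0$, where $m$ is fixed and the $c_j$ are linearly independent, estimable, and involve only units in $A$. In the undirected model, $\beta_{i,k}=0$ tests the significance of covariate $k$ at node $i$. In the directed model, $\alpha_{i,k}+\beta_{j,k}=\alpha_{j,k}+\beta_{i,k}$ tests whether its effect on a dyad is directional.

**Corollary.** *Suppose that $\mathcal H_0$ holds, $t\ge\log(nL)$, $t\to\infty$, and $\kappa\to0$. If $\Gamma HK\to0$, the generalized likelihood ratio statistic $-2\log\Lambda(Y)$ converges in distribution to $\chi^2_m$. If $\Gamma H^2Kt\to0$, the Wald statistic computed from $\tilde\theta$ and the FIM at $\tilde\theta$ has the same limit.*

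The proof is in Appendix E. Hypotheses that constrain all nodes at once are not covered.

## V. A Case Study Using Categorical Covariates

We now show that the rates in Theorem 2 are sharp. Take the directed model with $N_e=1$ and $L=K+1$. Let $x_1,\dots,x_K$ be the standard basis vectors, representing $K$ categories, and let $x_L=K^{-1/2}(1,\dots,1)^\top$. Set $\beta_i=0$ and $\alpha_{i,k}=\mathcal S^{-1}(p)$ for all $i$ and $k$, where $p\le1/4$.

For $n\ge4$, this model satisfies (8) with $\rho=1$ and $J\le2$. It has $d\asymp Knp$ and $H\asymp1/(np)$. The following is proved in Appendix E.

**Theorem 3.** *In this model, let $n\to\infty$, with $K$ and $p$ depending on $n$. Take $t=\log(nL)$, and suppose that $\kappa$ is below a sufficiently small absolute constant.*

1. *For large $n$, every estimator has maximal log-odds error at least $\sqrt{Ht}/C$, with probability at least $1/2$, at some parameter value that differs from $\theta$ by at most $1/4$ in one coefficient.*
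2. *If $HK\to\infty$, then for large $n$ we have $\max_e|\hat\eta_e-\eta_e|\ge H\sqrt K/C$ with probability at least $1/2$.*
3. *If $\kappa\to0$, the ML estimator of $x_L^\top(\alpha_1+\beta_2)$ attains the CRB if and only if $HK\to0$.*

Thus both terms of $\delta$ are needed for ML, and the adjusted estimator has the minimax rate in (12). The ML estimator fails to be uniformly consistent when $d$ is a large constant times $K^{3/2}$, and it misses the CRB when $d\asymp K^2$, even if $d\gg Kt$. In the range $K^{3/2}\sqrt t+Kt\ll d\lesssim K^2$, the adjusted estimator attains the CRB while ML does not.

## VI. Summary

We extended the CRB of the generalized β-model from homogeneous to arbitrary parameters and obtained the distribution of the ML estimator. Its thresholds for uniform consistency and for attaining the bound were shown to be $K^{3/2}$ and $K^2$ in the worst case, up to logarithmic factors. Bias adjustment lowers the second exponent to $3/2$. We have not shown that $3/2$ is the best exponent over all estimators, nor that the factor $\Gamma$ is sharp at nodes of very large degree. These questions, and tests whose degrees of freedom grow with $n$, are left for future work.

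## Appendix A

This appendix derives (6) and (7).

Write $\mathcal I=D+W$ and $y=D^{-1}c$. Then $y$ is supported on $A$ and $\|y\|_D^2=c^\top D^{-1}c$. The vector $Wy=\mathcal Iy-c$ is orthogonal to $\mathcal N$. Substituting $c=\mathcal Iy-Wy$ into (2) gives

$$\sigma^2(c)=\|y\|_D^2-y^\top Wy+\sigma^2(Wy).\tag{15}$$

By definition, $\sum_{a\in A}w_{ab,\ell}\le\varepsilon_Av_{b,\ell}$. Therefore

$$|y^\top Wy|\le\sum_\ell\sum_{a,b\in A}w_{ab,\ell}(x_\ell^\top y_b)^2\le\varepsilon_A\|y\|_D^2,$$

and $y^\top Wy=0$ if no edge lies within $A$. For any $z$, the Cauchy-Schwarz inequality gives

$$|z^\top Wy|=\Big|\sum_\ell\sum_{a\in A}\sum_bw_{ab,\ell}(x_\ell^\top y_a)(x_\ell^\top z_b)\Big|\le\sqrt{\varepsilon_A}\,\|y\|_D\|z\|_D .$$

The maximum in (2) may be restricted to $z$ that are $D$-orthogonal to $\mathcal N$. Hence $0\le\sigma^2(Wy)\le(\varepsilon_A/\lambda)\|y\|_D^2$. Together with (15), this proves Theorem 1 and the upper bound in (7).

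For the lower bound in (7), take $y,y'\in\mathbb R^K$ and set $z_i=y+y'$ and $z_j=-y'$ for $j\ne i$. By (1),

$$z^\top\mathcal Iz=y^\top D_iy+4y'^\top T_iy'.$$

In particular, $T_i\succ0$. For $c$ supported on $i$, maximizing (2) over $y$ and $y'$ gives $\sigma^2(c)\ge c_i^\top(D_i^{-1}+\frac14T_i^{-1})c_i$.

## Appendix B

Here we derive (9) and (10) from (8).

Put $\nu=(1-\bar p)^2$. Since $w_e=N_\ell e^{\eta_e}(1-p_e)^2$, every edge and every unit satisfy

$$\nu V_\ell\tau_{a,\ell}\tau_{b,\ell}\le w_e\le V_\ell\tau_{a,\ell}\tau_{b,\ell},\qquad \tfrac34\nu V_\ell\tau_{a,\ell}\le v_{a,\ell}\le V_\ell\tau_{a,\ell}.\tag{16}$$

It follows that $\varepsilon_a\le\frac4{3\nu}\max_\ell\tau_{a,\ell}$.

To bound $\lambda$ in the undirected model, fix $\ell$, suppress it from the shares, and let $y_a=x_\ell^\top z_a$. Then

$$\sum_{a<b}\tau_a\tau_b(y_a+y_b)^2=\sum_a\tau_a(1-2\tau_a)y_a^2+\Big(\sum_a\tau_ay_a\Big)^2\ge\frac12\sum_a\tau_ay_a^2 .$$

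Using (16) and summing over $\ell$, we obtain $\lambda\ge\nu/2$.

In the directed model, shift $z$ by an element of $\mathcal N$ so that $\sum_i\tau_{i,1}z_i=\sum_i\tau_{i',1}z_{i'}$. Fix $\ell$, and put $y_i=x_\ell^\top z_i$ and $y_{i'}=-x_\ell^\top z_{i'}$. With sums over all $2n$ units, let

$$\bar y=\tfrac12\sum_a\tau_ay_a,\qquad G=\sum_a\tau_a(y_a-\bar y)^2 .$$

The weighted means of $y_a-\bar y$ over senders and over receivers are opposite. Hence $\sum_{i,j}\tau_i\tau_{j'}(y_i-y_{j'})^2\ge G$. The terms with $i=j$ sum to at most

$$2\sum_i\tau_i\tau_{i'}\big[(y_i-\bar y)^2+(y_{i'}-\bar y)^2\big]\le G/2.$$

So graph $\ell$ contributes at least $\nu V_\ell G/2$ to (1).

Our shift makes $\sum_a\tau_{a,1}y_a=0$, and therefore $2\bar y^2\le\sum_a\tau_{a,1}(y_a-\bar y)^2\le\rho G$. Thus $\sum_a\tau_ay_a^2=G+2\bar y^2\le(1+\rho)G$. Summing over $\ell$ gives $z^\top\mathcal Iz\ge\nu\|z\|_D^2/(2+2\rho)$. The representative $D$-orthogonal to $\mathcal N$ has the smallest $D$-norm, so $\lambda\ge\nu/(2+2\rho)$.

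Finally, (8) and (16) give $D_a\asymp\tau_{a,1}T$ and $d_a\asymp\tau_{a,1}\sum_\ell V_\ell$. Hence $\tau_{a,1}\asymp d_a/(n\bar d)$ and $h_a\asymp JK/d_a$. This proves the first two parts of (9). The third follows from $h_a\le h_a\gamma_a\lesssim JK(1/d_a+1/\bar d)$.

For (10), insert $T_i\preceq T/2$ and $D_i\succeq\frac34\nu(\min_\ell\tau_{i,\ell})T$ into (7), along with the bounds on $\varepsilon_i$ and $\lambda$.

## Appendix C

We now establish the linear and probabilistic estimates behind Theorem 2, and derive (11).

For functions on the edges, let $\langle g,g'\rangle=\sum_ew_eg_eg'_e$, with seminorm $\|g\|$. Products and powers are taken edgewise. Let $\mathcal U$ be the space of functions $u_e=x_\ell^\top(z_a+z_b)$. We represent each $u\in\mathcal U$ by the $z$ that is $D$-orthogonal to $\mathcal N$, so that $\|u\|^2\ge\lambda\|z\|_D^2$.

Let $\Pi$ be the orthogonal projection onto $\mathcal U$. Define $k_e\in\mathcal U$ by $\langle k_e,u\rangle=u_e$ for all $u\in\mathcal U$, and put $R_{ef}=\langle k_e,k_f\rangle$. Then $R_{ee}=R_e$, and

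$$(\Pi g)_e=\sum_fR_{ef}w_fg_f,\qquad \sum_fw_fR_{ef}R_{e'f}=R_{ee'},\qquad R_{ef}^2\le R_eR_f.\tag{17}$$

The function $q$ of Section III-D satisfies $\|q\|=1$ and $\langle q,u\rangle=c^\top z/\sigma$. The norms attached to the units are

$$[g]_a^2=\|g\|_a^2+\frac{\varepsilon_a}{\lambda}\|g\|^2,\qquad\text{where }\ \|g\|_a^2=\sum_{e\ni a}w_eg_e^2 .$$

**Lemma 1.** *For every $g$,*

$$[\Pi g]_a\le\sqrt2\,[g]_a,\qquad \|\Pi g\|_\infty\le\sqrt8\max_a\sqrt{h_a}\,[g]_a,\qquad \langle q,g\rangle^2\le4\sum_{a\in A}[g]_a^2 .$$

*Proof.* Let $z$ represent $u=\Pi g$. On the edges containing $a$, write $u_e=x_\ell^\top z_a+y_e$, where $y_e=x_\ell^\top z_b$ comes from the other endpoint. By (3),

$$\|y\|_a^2\le\varepsilon_a\|z\|_D^2\le(\varepsilon_a/\lambda)\|u\|^2 .$$

On these edges, let $\Pi_a$ be the orthogonal projection onto the $K$-dimensional space of linear functions of $x_\ell$. The normal equations for $z_a$ say that $x_\ell^\top z_a=\Pi_a(g-y)$. Thus $u=\Pi_ag+(I-\Pi_a)y$ there, and

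$$\|\Pi g\|_a^2\le\|\Pi_ag\|_a^2+(\varepsilon_a/\lambda)\|\Pi g\|^2 .\tag{18}$$

Since $\|\Pi g\|\le\|g\|$, the first claim follows.

The normal equations also give $\|z_a\|_{D_a}\le\|g\|_a+\|y\|_a\le\sqrt2[g]_a$. The second claim follows from $|x_\ell^\top z_a|\le\sqrt{h_a}\|z_a\|_{D_a}$.

Finally, $\mathcal I\preceq2D$ and (2) give $c^\top D^{-1}c\le2\sigma^2$. Hence $\langle q,g\rangle^2=(c^\top z)^2/\sigma^2\le2\sum_{a\in A}\|z_a\|_{D_a}^2$, which gives the third claim. ∎

For $u\in\mathcal U$ we have $[u]_a^2\le\gamma_a\|u\|^2$. Lemma 1 therefore implies

$$\|u\|_\infty^2\le8H\|u\|^2,\qquad\text{that is,}\qquad R^*:=\max_eR_e\le8H.\tag{19}$$

We shall use the standard bounds $|\mathcal S''|\le\mathcal S'$ and $|\mathcal S'''|\le\mathcal S'$ (cf. [17]). The first implies

$$e^{-|u|}\le\mathcal S'(\eta+u)/\mathcal S'(\eta)\le e^{|u|}.\tag{20}$$

By (19) and (20), the Fisher information for $s$ along $\theta^s$ is at most $e^{M\sqrt{8H}}$ when $|s|\le M$. The van Trees inequality [18] bounds the Bayes mean square error for $s$ from below by the reciprocal of the sum of the mean information and the information of the prior. The prior $M^{-1}\cos^2(\pi s/(2M))$ on $[-M,M]$ has information $\pi^2/M^2$. Since $c^\top\theta^s=c^\top\theta+s\sigma$, this gives (11).

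From now on, assume that $\kappa\le\kappa_0$ with $\kappa_0$ small. In particular, $R^*\le R^*t\le1$. Let $X_e=Y_e-N_ep_e$, which has variance $w_e$ and fourth cumulant at most $w_e$. Write $R$ for the function $e\mapsto R_e$, and define

$$\xi=\Pi(X/w),\qquad \chi=-\tfrac12\Pi\big[(1-2p)(\xi^2-R)\big].$$

Thus $\xi_e=\sum_fR_{ef}X_f$ is the linearized error, and $\chi$ is the centered quadratic term. By (17),

$$\mathbb E\xi_e^2=R_e,\qquad \mathbb E\xi_e^4\le3R_e^2+\sum_fw_fR_{ef}^4\le4R_e^2 .$$

Moreover, $\mathbb E\|\Pi_a(X/w)\|_a^2=K$ and $\mathbb E\|\xi\|^2=\dim\mathcal U\le2nK$. So (18) gives $\mathbb E\,[\xi]_a^2\le4K\gamma_a$. Since $[\,\cdot\,]_a^2$ is a weighted sum of squares,

$$[R]_a^2\le R^*\,\mathbb E\,[\xi]_a^2\le32HK\gamma_a,\qquad \mathbb E\,[\xi^2]_a^2\le4[R]_a^2 .\tag{21}$$

**Lemma 2.** *We have $\mathbb E\langle q,\chi\rangle^2\le CH$. On an event $\mathcal G$ of probability at least $1-e^{-t}$,*

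$$\|\xi\|_\infty+\|\chi\|_\infty\le C\sqrt{Ht},\qquad \max_a\sqrt{h_a}\,[\xi^2]_a\le C\kappa .$$

*Proof.* Put $\bar q=(1-2p)q$ and $M_{ff'}=\sum_ew_e\bar q_eR_{ef}R_{ef'}$. Then $-2\langle q,\chi\rangle$ is the centered version of $\sum_{f,f'}M_{ff'}X_fX_{f'}$. Its variance is at most

$$2\sum_{f,f'}w_fw_{f'}M_{ff'}^2+\sum_fw_fM_{ff}^2 .$$

By (17), the first sum equals $\sum_{e,e'}w_ew_{e'}\bar q_e\bar q_{e'}R_{ee'}^2\le\sum_ew_e\bar q_e^2R_e\le R^*$. By Cauchy-Schwarz, $M_{ff}^2\le R_f\sum_ew_e\bar q_e^2R_{ef}^2$, so the second sum is at most $(R^*)^2$. This proves the first claim.

For the rest we use the Klein-Rio form of Talagrand's inequality [19, Theorems 1.1 and 1.2]. Let $F$ be the supremum of countably many sums $\sum_i\phi_i(\omega_i)$, where the $\omega_i$ are independent, each term is centered and bounded in magnitude by $b$, and each sum has variance at most $s^2$. Then

$$\mathbb P(|F-\mathbb EF|\ge y)\le2\exp\Big(-\frac{y^2}{2s^2+4b\,\mathbb EF+3by}\Big).\tag{22}$$

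Suppose that $F$ is a seminorm on $\mathcal U$ with $F(u)\le s\|u\|$. By duality, $F(\xi)$ is a countable supremum of sums $\sum_eu_eX_e$ with $u\in\mathcal U$ and $\|u\|\le s$. Splitting the $X_e$ into Bernoulli trials, we may apply (22) with $b=s\sqrt{R^*}$. Since $bt\le s\sqrt t$, we obtain, with probability at least $1-2e^{-6t}$,

$$F(\xi)\le2\,\mathbb EF(\xi)+Cs\sqrt t.\tag{23}$$

First, take $F(u)=|u_e|$ and $s=\sqrt{R^*}$. This gives $|\xi_e|\le C\sqrt{Ht}$.

Second, take the weighted $\ell_4$ seminorm $F(u)=[u^2]_a^{1/2}$. We have $F(u)^4\le\|u\|_\infty^2[u]_a^2\le R^*\gamma_a\|u\|^4$, so we may take $s^4=R^*\gamma_a$. By (21) and (23),

$$[\xi^2]_a\le C\sqrt{H\gamma_a}\,(\sqrt K+t).$$

Multiplying by $\sqrt{h_a}$ gives the required bound $C\kappa$.

Third, fix $e$ and take $F_\pm(u)^2=\sum_fw_f\big(R_{ef}(1-2p_f)\big)_\pm u_f^2$, using positive and negative parts. Then $-2\chi_e$ is the centered version of $F_+(\xi)^2-F_-(\xi)^2$. Here we may take $s^2=b=R^*$. Applying Lemma 1 and (21) to $g_f=\mathrm{sign}(R_{ef})R_f$ gives

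$$\mathbb EF_\pm(\xi)^2\le\sum_fw_f|R_{ef}|R_f=(\Pi g)_e\le16H\sqrt K\le1 .$$

The right-hand side of (22) is therefore at most $2\exp(-y^2/(6R^*+3R^*y))$. Hence $F=F_\pm(\xi)$ has variance at most $CH$, and $|F-\mathbb EF|\le C\sqrt{Ht}$ with probability at least $1-2e^{-6t}$. In that case,

$$|F^2-\mathbb EF^2|\le|F-\mathbb EF|\,(|F-\mathbb EF|+2)+\mathrm{Var}\,F\le C\sqrt{Ht}.$$

There are at most $3n^2L+2n$ exceptional events. Their total probability is at most $10n^2Le^{-6t}\le e^{-t}$. ∎

## Appendix D

This appendix completes the proof of Theorem 2. Both estimators maximize (4) with counts of the form $Y+w\mu$, where $\mu$ is a function on the edges. Put $\mu^*=\frac12(1-2p)R$. The next lemma is deterministic, so $\mu$ may depend on the data.

**Lemma 3.** *Let $Q_a\ge[\xi^2]_a+[\mu]_a$ for all $a$, and put $\Delta=\max_a\sqrt{h_a}Q_a$. Suppose that $\|\xi\|_\infty\le1/2$ and $\Delta\le1/128$. Then (4), with counts $Y+w\mu$, has a unique maximizer $\eta+u$ over $u\in\mathcal U$. It satisfies $\|u-\xi\|_\infty\le8\Delta$ and*

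$$u=\xi+\chi+\Pi(\mu-\mu^*+g),\qquad [g]_a\le6(\|u\|_\infty+\|\xi\|_\infty)Q_a .\tag{24}$$

*Proof.* Define

$$\varphi(u)_e=\frac{\mathcal S(\eta_e+u_e)-\mathcal S(\eta_e)}{\mathcal S'(\eta_e)}-u_e .$$

For $\|u\|_\infty\le1$, Taylor's theorem and (20) give

$$|\varphi(u)|\le u^2,\qquad \big|\varphi(u)-\tfrac12(1-2p)u^2\big|\le|u|^3 .$$

With $u=\xi+r$, the stationarity equations are $r=\Pi[\mu-\varphi(\xi+r)]$. Consider the nonempty compact convex set

$$\{r\in\mathcal U:\ \|r\|_\infty\le8\Delta,\ \ [r]_a\le4Q_a\text{ for all }a\}.$$

On this set, $\|r\|_\infty\le1/16$, and

$$[\mu-\varphi(\xi+r)]_a\le[\mu]_a+2[\xi^2]_a+2\|r\|_\infty[r]_a\le\tfrac52Q_a .$$

Since $\frac52\sqrt2<4$ and $\frac52\sqrt8<8$, Lemma 1 shows that $r\mapsto\Pi[\mu-\varphi(\xi+r)]$ maps the set into itself. Brouwer's theorem gives a fixed point. It is the unique maximizer because (4) is strictly concave on $\eta+\mathcal U$.

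The identity in (24) holds with $g=\frac12(1-2p)\xi^2-\varphi(u)$. Moreover,

$$|g|\le|u|^3+\tfrac12|r|\,|u+\xi|\le(\|u\|_\infty+\|\xi\|_\infty)(2\xi^2+|r|),$$

which gives the bound on $[g]_a$. ∎

Work on $\mathcal G$, and take $Q_a=[\xi^2]_a+4[R]_a$. By (21) and Lemma 2,

$$\Delta\le C\kappa\ \text{ on }\mathcal G,\qquad \mathbb EQ_a^2\le CHK\gamma_a .\tag{25}$$

For small $\kappa_0$, Lemma 3 thus applies to every $\mu$ with $|\mu|\le4R$, and always gives $\|u\|_\infty\le1$.

Set $Z=\langle q,\xi\rangle=\sum_eq_eX_e$. It has mean zero and variance one. Its Bernoulli summands are bounded by $\sqrt{8H}$, by (19). The Berry-Esseen theorem gives the stated normal approximation.

*The ML estimator.* Here $\mu=0$, and $\|u\|_\infty\le\|\xi\|_\infty+8\Delta\le C\delta$. Taking the inner product of (24) with $q$ gives (13), with

$$B=-\langle q,\mu^*\rangle,\qquad \hat r=\langle q,\chi\rangle+\langle q,g\rangle .$$

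Lemma 1 and (21) give $B^2\le32\Gamma HK$. Lemma 1 and (24) give $\langle q,g\rangle^2\le C\delta^2\sum_{a\in A}Q_a^2$. The first bound in (14) now follows from (25) and Lemma 2.

*The adjusted estimator.* Let $\delta_k$ be the maximal log-odds error after round $k$, so that $\delta_0\le\min(1,C\delta)$. Marking quantities evaluated at the previous estimate by a circle, round $k$ uses

$$\mu_e=\tfrac12(1-2p_e^\circ)\,R_e^\circ\;\mathcal S'(\eta_e^\circ)/\mathcal S'(\eta_e).$$

Suppose that $\delta_{k-1}\le1$. By (20), all weights differ from their true values by a factor of at most $e^{\delta_{k-1}}$. The same then holds for $R_e=\max_{u\in\mathcal U}u_e^2/\|u\|^2$. Also, $|p_e^\circ-p_e|\le\delta_{k-1}/4$. Hence

$$|\mu|\le4R,\qquad |\mu-\mu^*|\le C\delta_{k-1}R .$$

By induction, every round is well defined and $\delta_k\le1$. In round $k$, (24) and Lemma 2 give

$$[\mu-\mu^*+g]_a\le C\big(\delta_{k-1}+\delta_k+\sqrt{Ht}\big)Q_a .\tag{26}$$

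Applying Lemmas 1 and 2 to (24), we find

$$\delta_k\le C\sqrt{Ht}+C\kappa(\delta_{k-1}+\delta_k).$$

For small $\kappa_0$, this implies $\delta_k\le C\sqrt{Ht}+\delta_{k-1}/2$. Therefore $\delta_k\le C(\sqrt{Ht}+2^{-k}H\sqrt K)$, which is at most $C\sqrt{Ht}$ once $k\ge\log_2K$. This covers the last two estimates in the sequence and proves (12).

In the last round, (13) holds with $\tilde r=\langle q,\chi\rangle+\langle q,\mu-\mu^*+g\rangle$. By Lemma 1 and (26), the square of the second term is at most $CHt\sum_{a\in A}Q_a^2$. The second bound in (14) follows from (25) and Lemma 2.

## Appendix E

Last, we prove the Corollary and Theorem 3.

*Proof of the Corollary.* Choose a basis of the span of $c_1,\dots,c_m$ whose associated functions $q_1,\dots,q_m$ are orthonormal. Let $u^\circ$ be the log-odds error of the estimator in question. Theorem 2 applies to every combination of the $c_j$, so the Cramér-Wold device gives $\sum_j\langle q_j,u^\circ\rangle^2\to\chi_m^2$ in distribution.

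This sum is the minimum of $\|u\|^2$ over the $u\in\mathcal U$ that move the estimate into $\mathcal H_0$. The Wald statistic $\mathcal W$ is the same minimum in the norm $\|\cdot\|_\circ$ formed with the estimated weights. By (12) and (20), the two minima agree up to a factor tending to one. This proves the claim for the Wald statistic, and shows that $\mathcal W\to\chi^2_m$ for ML when $\Gamma HK\to0$.

At the ML estimate the score vanishes. By (20), twice the loss in log-likelihood under a move $u$ therefore lies between $\|u\|_\circ^2e^{-\|u\|_\infty}$ and $\|u\|_\circ^2e^{\|u\|_\infty}$. By (19), $\|u\|_\infty\le C\sqrt H\|u\|_\circ$. The move that defines $\mathcal W$ gives an upper bound on $-2\log\Lambda(Y)$. Any other move into $\mathcal H_0$ can be scaled down to norm $\sqrt{\mathcal W}$, and by concavity this does not increase the loss. Hence

$$\mathcal We^{-C\sqrt{H\mathcal W}}\le-2\log\Lambda(Y)\le\mathcal We^{C\sqrt{H\mathcal W}},$$

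and the claim follows because $H\to0$. ∎

*Proof of Theorem 3.* Let $p_{(\ell)}$ and $w_{(\ell)}$ be the common edge probability and weight in graph $\ell$. Then $p_{(\ell)}=p$ for $\ell\le K$, while $p_{(L)}\le p$ and $w_{(L)}\le w_{(1)}$.

For the first statement, put $\omega=\frac14\sqrt{t/(np)}\asymp\sqrt{Ht}$, which is at most $1/4$. Consider the $nK$ alternatives that add $\omega$ to one coefficient $\alpha_{i,k}$. The log-odds of any two of them differ by $\omega$ on some edge. By (20), the Kullback-Leibler divergence of each alternative from $\theta$ is at most

$$\tfrac12e^\omega np\,\omega^2(1+1/K)\le e^{1/4}t/16\le0.17\log(nK).$$

By Fano's inequality, every rule for identifying the alternative has average error probability at least $0.83-\log2/\log(nK)$. This exceeds $1/2$ for large $n$. An estimate with maximal error below $\omega/2$ identifies the alternative, so the statement follows.

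For the other statements we compute $B$. Here $\mathcal I_x=w_{(1)}I+w_{(L)}x_Lx_L^\top$. The Kronecker structure, symmetry among the edges of each graph, and the identity $\sum_ew_eR_e=(2n-1)K$ show that the edges of graph $\ell$ have CRB

$$R_{(\ell)}=r_n\,x_\ell^\top\mathcal I_x^{-1}x_\ell\ \ge\ \frac{r_n}{2w_{(1)}},\qquad r_n=\frac{2n-1}{n(n-1)} .$$

If $g$ depends only on the graph index, the normal equations give

$$(\Pi g)_e=x_\ell^\top\mathcal I_x^{-1}\sum_jw_{(j)}g_{(j)}x_j .$$

Let $c^\top\theta=\eta_e$ for $e=(\{1,2'\},L)$. Then $\Gamma\le8$, $\sigma^2=r_n/(w_{(1)}+w_{(L)})\asymp H$, and $\sigma B=-(\Pi\mu^*)_e$. Thus

$$-\sigma B=\frac{\sqrt K\,w_{(1)}(1-2p)R_{(1)}+w_{(L)}(1-2p_{(L)})R_{(L)}}{2(w_{(1)}+w_{(L)})}\ \ge\ \frac{\sqrt K\,r_n}{16\,w_{(1)}} .$$

Together with the upper bound in Theorem 2, this shows that $-B\asymp\sqrt{HK}$.

If $HK\to\infty$, then $K\to\infty$ and $\mathbb P(|Z|>|B|/4)\to0$. By (14),

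$$\mathbb P\big(\mathcal G,\ |\hat r|>|B|/2\big)\le C(1/K+\delta^2),$$

which is below $1/4$ for large $n$ when $\kappa$ is small enough. So $|\hat\eta_e-\eta_e|\ge\sigma|B|/4\ge H\sqrt K/C$ with probability at least $1/2$. This is the second statement.

If $\kappa\to0$, then (13) and (14) show that the standardized error is $Z+B+o_P(1+|B|)$. This converges to $N(0,1)$ if and only if $B\to0$, that is, if and only if $HK\to0$. ∎
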